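# SLATER'S INTERPOLATION HYPOTHESIS REVISITED

Claude

*Autonomous unpublished manuscript*

## The Exact Rates of Growth at a Transversal Point

## 1. Introduction

This paper starts from the note of Slater [1] on Lagrange multipliers. Slater removed differentiability from the Kuhn–Tucker theorem. He also replaced concavity of the constraints $f_i$ and convexity of the objectives $g_j$ by an interpolation hypothesis, his 3°: if a function $\sum B_jg_j-\sum A_if_i$ with $A_i,B_j\ge0$ has the same value at two points, it does not exceed that value between them. By the intermediate value theorem, for continuous functions this says exactly that every non-negative combination of the $-f_i$ and the $g_j$ is quasi-convex.

A convex function, differentiable or not, is locally Lipschitz and falls at a linear rate from any point that is not a minimum. How much of this survives in Slater's class?

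In one variable, where all his examples lie, nothing does: $f=g$ may be any continuous increasing function. But in one variable level sets cannot cross. We therefore ask which rates of growth are possible at a point where the level sets of two of the functions are transversal, in a derivative-free sense defined below.

We show that the possible oscillations on a ball of radius $r$ about such a point are, up to bounded factors, exactly the functions
$$r\,e^{\theta(\log(1/r))}\qquad\text{with}\qquad\int_0^\infty\theta'(\tau)^2\,d\tau<\infty .$$
Thus the two functions need not be Lipschitz, but near the point they have the modulus of continuity $r\exp(C\sqrt{\log(1/r)})$. The square root cannot be improved.

Slater's hypothesis reappeared in vector optimization as $*$-quasi-convexity (Jeyakumar, Oettli and Natividad [1]) and natural quasi-convexity (Tanaka [1]). A single quasi-convex function is differentiable almost everywhere (Crouzeix [1]), but obeys no fixed modulus of continuity.

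The closest earlier result is that of Debreu and Koopmans [1]: in a quasi-convex sum of two or more non-constant functions *of separate variables*, all terms but one are convex, and the remaining one has much of the regularity of a convex function. Crouzeix and Lindberg [1] simplified this theory, and Ararat, Bilir and Mastrogiacomo [1] extended it and applied it to natural quasi-convexity. These results depend on the separation of variables, which we do not assume.

Section 2 contains the main theorem. Section 3 applies it to error bounds and to Slater's essential minimal points.

## 2. The Main Theorem

Throughout, $\Omega\subset R^n$ is open and convex, and
$$\omega_\varphi(p,r)=\max_{|x-p|\le r}|\varphi(x)-\varphi(p)|.$$
A function $\theta$ on $[0,\infty)$ is *admissible* if it is locally absolutely continuous and $\int\theta'^2<\infty$. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the variable points and lengths involved, and $A\approx B$ if $A\lesssim B\lesssim A$.

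**Theorem 1.** Let $\varphi,\psi$ be continuous real functions on $\Omega$, and let $a\in\Omega$. Suppose:

1° The point $a$ lies between a point where $\varphi<\varphi(a)$ and a point where $\psi<\psi(a)$.

2° At some point both $\varphi<\varphi(a)$ and $\psi<\psi(a)$.

3° Every non-negative combination of $\varphi$ and $\psi$ is quasi-convex.

*Assertion:* There are $r_0\in(0,1)$ and $C$ such that for each $p$ near $a$ there is an admissible $\theta_p$, with $\theta_p(0)=0$ and $\int\theta_p'^2\le C$, for which
$$\omega_\varphi(p,r)\approx\omega_\psi(p,r)\approx r\,e^{\theta_p(\log(1/r))}\qquad(0<r\le r_0).$$

Conversely, let $n\ge2$ and let $\theta$ be admissible. There are continuous $\varphi,\psi$ on $R^n$, smooth off the origin and satisfying 1°–3° with $a=0$, such that
$$\omega_\varphi(0,r)\approx\omega_\psi(0,r)\approx r\,e^{\theta(\log(1/r))}\qquad(0<r\le1).$$

We first comment on the hypotheses and the conclusion.

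Condition 3° holds for any two of Slater's functions $-f_i,g_j$. Condition 2° is his constraint qualification for the inequalities $\varphi\le\varphi(a)$, $\psi\le\psi(a)$.

We call the pair *transversal at $a$* when 1° and 2° hold. If both functions have non-zero gradients at $a$, then 1° excludes gradients with the same direction and 2° excludes opposite ones, so transversality means linear independence.

Neither condition can be omitted. Let $u$ be any increasing homeomorphism of the line. The pair $u(x_1),u(x_1)$ satisfies 2° and 3°, and the pair $u(x_1),-u(x_1)$ satisfies 1° and 3°.

The conclusion has the following consequences.

(a) By Schwarz's inequality, $|\theta_p(\tau)|\lesssim\sqrt\tau$. So for $p$ near $a$ and $r$ small,
$$r\,e^{-C\sqrt{\log(1/r)}}\le\omega_\varphi(p,r)\le r\,e^{C\sqrt{\log(1/r)}}.\tag{1}$$

(b) Applying Schwarz's inequality on $[T,\tau]$ with $T$ large gives $\theta(\tau)=o(\sqrt\tau)$ for each admissible $\theta$. No definite rate can replace this $o$. Given $\eta(\tau)\to0$, choose $\tau_{j+1}\ge2\tau_j>0$ with $|\eta(\tau_j)|\le2^{-j}$. Let $\theta(0)=0$, with $\theta'=2^{1-j}\tau_j^{-1/2}$ on $[\tau_j/2,\tau_j]$ and $\theta'=0$ elsewhere. Then $\pm\theta$ are admissible and $\theta(\tau_j)\ge\eta(\tau_j)\sqrt{\tau_j}$.

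(c) The rate $r(\log(1/r))^\sigma$ occurs for every real $\sigma$. For $\sigma>0$, the rates $r\exp(\pm(\log(1/r))^\sigma)$ occur if and only if $\sigma<1/2$.

The idea of the proof is that $(\varphi,\psi)$ carries certain lines to convex curves. The image of a ray from $p$ can turn only by a bounded amount, summed over all scales. We show that on each scale the relative change in the rate of growth is bounded by a multiple of the square root of the average turning.

The one outside tool comes from the theory of quasiconformal maps (Väisälä [1], §§32–34).

**Lemma 1.** Let $F$ be a continuous one-to-one map of a plane domain into the plane, such that
$$\limsup_{r\to0}\ \frac{\max_{|y-x|=r}|F(y)-F(x)|}{\min_{|y-x|=r}|F(y)-F(x)|}$$
is a bounded function of $x$. Then almost everywhere $F$ is differentiable with non-zero Jacobian.

**Lemma 2.** Let $\gamma$ be continuous and quasi-convex on $\Omega$, with $\gamma(a-e)<\gamma(a)$.

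*Assertion:* In some ball about $a$, $\gamma$ is non-decreasing in every direction sufficiently near $e$.

*Proof:* For $x$ near $a$ and $e'$ near $e$ we have $\gamma(x-e')<\gamma(x)$. For $t>0$ the point $x$ lies between $x-e'$ and $x+te'$. Hence $\gamma(x)\le\gamma(x+te')$. q.e.d.

*Notation:* In lemmas 3–7, $\varphi$ and $\psi$ satisfy 1°–3°. All points lie sufficiently near $a$, and all lengths are sufficiently small.

Choose $e_1$ and $c>0$ with $\varphi(a-e_1)<\varphi(a)$ and $\psi(a+ce_1)<\psi(a)$. Choose $e_2$ so that both functions are smaller at $a-e_2$ than at $a$. These vectors are independent, since otherwise $a$ would lie between two points at which the same function is smaller. We use an inner product in which they are orthonormal. Lemma 4 will show that this changes $\omega_\varphi$ and $\omega_\psi$ only by bounded factors.

For large $M\ge1$, lemma 2 applies to $\varphi$ and $M\varphi+\psi$ with $e=e_1$, to $\psi$ and $\varphi+M\psi$ with $e=-ce_1$, and to $\varphi$ and $\psi$ with $e=e_2$. So there is $\kappa\in(0,1)$ such that, whenever $|w|\le\kappa$,
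$$\begin{aligned}&\varphi\text{ is non-decreasing along }e_1+w\text{ and }e_2+w,\\&\psi\text{ is non-decreasing along }-e_1+w\text{ and }e_2+w,\end{aligned}\tag{2}$$
and the increments along $e_1+w$ satisfy
$$M^{-1}\Delta\varphi\le-\Delta\psi\le M\Delta\varphi.\tag{3}$$
Call the direction $e_1$ horizontal and the direction $e_2$ vertical, and put
$$I(p,r)=\varphi(p+re_1)-\varphi(p).$$

**Lemma 3.** Let a horizontal segment of length $r$ be prolonged at either end by a piece of length $\kappa^2r$.

*Assertion:* The increment of $\varphi$ over the new piece is at most $M^4$ times its increment over the segment.

*Proof:* Let the segment begin at $p$, and write $(s,t)$ for $p+se_1+te_2$. Put
$$A=(-\kappa^2r/2,\ \kappa r/2),\qquad B=(r/2,\ \kappa r/2).$$
By (2),
$$\varphi(A)\ge\varphi(0,0),\quad\varphi(B)\le\varphi(r,0),\quad\psi(A)\ge\psi(-\kappa^2r,0),\quad\psi(B)\le\psi(0,0).$$
The segment $AB$ is horizontal, so by (3)
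$$\psi(-\kappa^2r,0)-\psi(0,0)\le\psi(A)-\psi(B)\le M(\varphi(B)-\varphi(A))\le M\,I(p,r).$$
Using (3) again gives the assertion at the left end, with the factor $M^2$.

For the right end, interchange $\varphi$ with $\psi$ and $e_1$ with $-e_1$. Converting the resulting inequality for $\psi$ into one for $\varphi$ costs a further factor $M^2$. q.e.d.

**Lemma 4.** We have $I(p,r)>0$. For each fixed $L\ge1$,
$$I(q,\rho)\approx I(p,r)\quad\text{if }|q-p|\le Lr\text{ and }r/L\le\rho\le Lr.\tag{4}$$
Moreover, each of the following is $\approx I(p,r)$:

- the oscillations $\omega_\varphi(p,r)$ and $\omega_\psi(p,r)$;
- the increments of $\varphi$ and $\psi$ from $p$ to $p+re_2$;
- the increments of $\varphi$ and $-\psi$ from $p$ to $p+r(e_1+me_2)$, for $|m|\le\kappa/2$.

*Proof:* Let $R$ be a fixed multiple of $r$. A bounded number of applications of lemma 3 gives
$$\varphi(p+Re_1)-\varphi(p-Re_1)\lesssim I(p,r).$$
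By (2), on the ball of radius $\kappa R$ about $p$, each of $\varphi,\psi$ lies between its values at $p\pm Re_1$. In view of (3), both oscillations on this ball are $\lesssim I(p,r)$. This proves all the upper bounds, and (4) follows by exchanging $(p,r)$ and $(q,\rho)$.

The lower bounds follow from (3), (4) and these consequences of (2):
$$\varphi(p+re_2)\ge\varphi(p+\kappa re_1),\qquad\psi(p+re_2)\ge\psi(p-\kappa re_1),$$
$$\varphi(p+r(e_1+me_2))\ge\varphi(p+re_1/2).$$

Suppose $I(a,r)=0$. By (3), both functions are constant on a horizontal segment containing $a$. Take the largest such segment. It lies strictly between $a-e_1$ and $a+ce_1$, so its left endpoint also satisfies 1° and 2°, with the same horizontal direction. Lemma 3 and (3), applied at that endpoint, show that both functions remain constant beyond it. This is a contradiction, so $I(a,r)>0$.

Fix a small $r_0$. For $|p-a|\le r_0$, (4) gives $I(p,r_0)\approx I(a,r_0)>0$. Repeated halving then gives $I(p,r)>0$ for all $r\le r_0$. q.e.d.

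*Notation:* Fix $p$ and restrict attention to the plane of points $(s,t)=p+se_1+te_2$. Subtract constants so that $\varphi(p)=\psi(p)=0$, and write $I(s)=I(p,s)$. No implied constant below depends on $p$.

**Lemma 5.** (i) At almost every point of this plane near $p$, the restricted functions are differentiable and
$$\varphi_s\approx\varphi_t\approx-\psi_s\approx\psi_t>0.$$
(ii) On each line $t=\mu s+d$ with $|\mu|\le\kappa/2$, $-\psi$ is a concave function of $\varphi$.

*Proof:* (i) Put $F=(\varphi,\psi)$. We claim that $|F(y)-F(x)|\approx I(x,|y-x|)$. The upper bound is in lemma 4.

For the lower bound we may suppose, by (4), that $y$ is not below $x$. Pass from $x$ to $y$ by one horizontal and one vertical step. If the horizontal step goes to the right, $\varphi$ is non-decreasing on both steps. Otherwise $\psi$ is. The longer step has length at least $|y-x|/2$, so lemma 4 proves the claim.

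Thus lemma 1 applies. At a point of differentiability the four listed derivatives are non-negative and comparable by lemma 4. They are positive where the Jacobian is not zero.

(ii) By lemma 4, $\varphi$ and $-\psi$ increase strictly along the line. Let their increments be $A_1,B_1$ on one segment and $A_2,B_2$ on an adjacent segment to its right. The function
$$(B_1+B_2)\varphi+(A_1+A_2)\psi$$
has equal values at the two outer endpoints. By 3° it is no larger at the common endpoint. This reads $A_1B_2\le A_2B_1$, which is the stated concavity. q.e.d.

*Notation:* Call the points in (i) *good*. Call a number $s>0$ good if almost every point near $p$ with that abscissa is good. By Fubini's theorem, almost every small $s$ is good.

For a good point $x$ and $|\mu|\le\kappa/2$, put
$$\lambda(x,\mu)=-\frac{\psi_s+\mu\psi_t}{\varphi_s+\mu\varphi_t},\qquad H(x,\mu)=-\psi(x)-\lambda(x,\mu)\varphi(x).$$
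These are the slope and the intercept of the tangent at $x$ to the concave function in (ii).

By (2), $\varphi_s\ge\kappa\varphi_t$, so the denominator lies between $\varphi_s/2$ and $3\varphi_s/2$. Hence
$$|\lambda|\lesssim1,\qquad-\lambda_\mu=\frac{\varphi_s\psi_t-\varphi_t\psi_s}{(\varphi_s+\mu\varphi_t)^2}\approx1,\qquad|\lambda_{\mu\mu}|\lesssim1.$$
In the sector $|t|\le\kappa s/2$ we have $\varphi\approx-\psi\approx I(s)$. At its good points, therefore,
$$|H|+|H_{\mu\mu}|\lesssim I(s),\qquad H_\mu\approx I(s).\tag{5}$$

The intercept of a tangent to a concave function is non-decreasing as the point of contact moves to the right through positive values. So *within the sector, $H(x,\mu)$ is non-decreasing as $x$ moves to the right through good points of a line of slope $\mu$*. On a ray from $p$ the concave function vanishes at $0$, so $H((s,ms),m)\ge0$.

Fix a smooth $\chi\ge0$ with integral 1 and support in $[-\kappa/4,\kappa/4]$. For good $s$ define
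$$D(s)=\frac1s\int\chi(m)\,H_\mu((s,ms),m)\,dm,\qquad\alpha(s)=\frac1{I(s)}\int_{-\kappa/4}^{\kappa/4}H((s,ms),m)\,dm.$$
By (5),
$$D(s)\approx I(s)/s,\qquad0\le\alpha(s)\lesssim1.\tag{6}$$
Thus $D$ measures the rate of growth, while $\alpha$ measures the turning of the images of rays.

**Lemma 6.** Let $s$ and $s'$ be good, with $s<s'\le3s$.

*Assertion:* $\ |\log D(s')-\log D(s)|^2\lesssim\alpha(s)+\alpha(s')$.

*Proof:* For $|d|\le\kappa s/4$, average $H$ over the lines through $(0,d)$:
$$S(s,d)=\int\chi(\mu)\,H((s,\mu s+d),\mu)\,d\mu.$$
Between the abscissas $s$ and $s'$ these lines stay in the sector. For almost every $\mu$ both endpoints are good. Hence
$$S(s,d)\le S(s',d).\tag{7}$$

Now substitute $m=\mu+d/s$:
$$S(s,d)=\int\chi(m-d/s)\,H\big((s,ms),\,m-d/s\big)\,dm.$$
The point $(s,ms)$ no longer depends on $d$, so the integrand is a smooth function of $d$. Taylor's formula and (5) give
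$$S(s,d)=\int\Big(\chi(m)-\frac ds\chi'(m)\Big)H((s,ms),m)\,dm-d\,D(s)+O\big(I(s)\,d^2/s^2\big).$$
Since $H((s,ms),m)\ge0$, the integral is $O(I(s)\alpha(s))$.

The same expansion holds at $s'$, and $I(s')\approx I(s)$. Insert both expansions in (7), once with $d$ and once with $-d$. This yields
$$|d|\,|D(s')-D(s)|\lesssim I(s)\big(\alpha(s)+\alpha(s')+d^2/s^2\big).$$
Take $d=c_0s\sqrt{\alpha(s)+\alpha(s')}$, which by (6) is permitted for a small fixed $c_0$. If the square root is zero, let $d\to0$ instead. In either case
$$|D(s')-D(s)|\lesssim\frac{I(s)}s\sqrt{\alpha(s)+\alpha(s')},$$
and (6) finishes the proof. q.e.d.

The choice of $d$ is the familiar device which bounds the derivative of a non-negative function by a multiple of its square root (Glaeser [1]).

**Lemma 7.** For $j\ge0$ choose a good $s_j$ with $\frac34\,2^{-j}r_0\le s_j\le2^{-j}r_0$.

*Assertion:* $\ \sum_{j\ge1}\alpha(s_j)\lesssim1$.

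*Proof:* For almost every $m\in[-\kappa/4,\kappa/4]$ all the points $(s_j,ms_j)$ are good. Fix such an $m$. Let $\varphi_j,\psi_j,\lambda_j,H_j$ be the values at these points, with $\mu=m$, and put $c_j=-\psi_j/\varphi_j$. By (3), $0<c_j\le M$.

By definition $c_j=\lambda_j+H_j/\varphi_j$. A concave function lies below its tangents, so $c_{j-1}\le\lambda_j+H_j/\varphi_{j-1}$. Hence
$$c_j-c_{j-1}\ge H_j\,\frac{\varphi_{j-1}-\varphi_j}{\varphi_{j-1}\varphi_j}.$$
Since $3/2\le s_{j-1}/s_j\le8/3$, lemma 4 shows that $\varphi_j$, $\varphi_{j-1}$ and their difference are all $\approx I(s_j)$. Summing, we obtain $\sum_{j\ge1}H_j/I(s_j)\lesssim M$. Now integrate in $m$. q.e.d.

The last lemma supplies the examples.

**Lemma 8.** Let $n\ge2$ and let $\theta$ be admissible.

*Assertion:* There are smooth functions $W>0$ and $N$ on $(0,\infty)$ with the following properties.

(i) $W(r)\approx e^{-\theta(\log(1/r))}$ for $r\le1$, and $r/W(r)$ is increasing.

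(ii) $0\le N(r)\le r/2$, and $N(r)=o(r)$ as $r\to0$.

(iii) For every linear form $\ell$ of norm at most 2, the function
$$\gamma_\ell(x)=\frac{\ell(x)+N(|x|)}{W(|x|)},\qquad\gamma_\ell(0)=0,$$
is continuous and quasi-convex on $R^n$.

*Proof:* For a large $T$, replace $\theta$ by $\theta-\theta(T)$ on $[T,\infty)$ and by $0$ on $(-\infty,T]$. This is a bounded change on $[0,\infty)$, and it makes $\|\theta'\|_2$ as small as we please. If now $\theta=0$, take $W=1$ and $N=0$.

Otherwise let $\zeta$ be a smooth probability density supported in $[-1,1]$. Choose $C_0$ so that
$$Z(\tau)=C_0\exp\big(-\tfrac16\sqrt{1+\tau^2}\big)\ge\zeta(\tau)+|\zeta'(\tau)|.$$
Put $\theta_1=\theta*\zeta$ and $E=|\theta'|*Z$. Then $\theta_1-\theta$ is bounded, $E$ is smooth and positive, and
$$|\theta_1'|+|\theta_1''|\le E,\qquad|E'|\le E/6.$$
By Young's inequality we may assume $E\le1/16$ and $\|E\|_2\le1/50$. Define
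$$b(\tau)=25\Big(\int_\tau^\infty E^2\Big)^{1/2},\qquad\beta=-b'>0.$$
Then $b\le1/2$ and $b(\tau)\to0$ as $\tau\to\infty$. From $E'\ge-E/6$ we get $\int_\tau^\infty E^2\ge3E(\tau)^2$. Therefore
$$b\beta=\tfrac12(25E)^2,\qquad\beta\le b/6,\qquad\frac{\beta'}\beta=\frac{2E'}E+\frac\beta b\le\frac12.$$

With $\tau=\log(1/r)$, set
$$W(r)=e^{-\theta_1(\tau)},\qquad N(r)=r\,b(\tau).$$
Properties (i) and (ii) and the continuity of $\gamma_\ell$ follow at once. Also
$$b\le N'=b+\beta\le1,\qquad rN''=\beta-\beta'\ge\beta/2.$$

Put $G(x)=\ell(x)+N(r)$, where $r=|x|$. Then $|\nabla G|\le3$ and $x\cdot\nabla G=G+r\beta$.

Consider a line which misses the origin and has unit direction $v$. Let dots denote derivatives along it, and put $q=\sqrt{1-\dot r^2}$. Then $\ddot r=q^2/r$, and the component of $x/r$ orthogonal to $v$ has length $q$. We compute
$$\frac{\dot W}W=\frac{\theta_1'\dot r}r,\qquad\frac{\ddot W}W=\frac{(\theta_1'^2-\theta_1''-\theta_1')\dot r^2+\theta_1'q^2}{r^2}.$$
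So $|\dot W/W|\le E/r$ and $|\ddot W/W|\le2E/r^2$. Further,
$$r\ddot G=rN''\dot r^2+N'q^2\ge\tfrac12\beta+\tfrac12bq^2.$$

At a critical point of $G/W$ on the line we have $\dot G=G\dot W/W$. Splitting $x/r$ along $v$ and orthogonally to it in the identity $G/r=(x/r)\cdot\nabla G-\beta$ gives
$$|G|/r\le\beta+E|G|/r+3q.$$
Hence $|G|/r\le2\beta+6q$. At the same point,
$$\begin{aligned}rW\,\ddot\gamma_\ell=r\ddot G-rG\ddot W/W&\ge\tfrac12\beta+\tfrac12bq^2-4E\beta-12Eq\\&\ge\tfrac14\beta+\tfrac12bq^2-12Eq.\end{aligned}$$
The last expression is positive. This is clear if $q=0$, and otherwise
$$\tfrac14\beta+\tfrac12bq^2\ge q\sqrt{b\beta/2}=\tfrac{25}2Eq.$$

Thus $\gamma_\ell$ has no local maximum on the line, so it is quasi-convex there. Since $n\ge2$, lines through the origin are limits of such lines, and (iii) follows by continuity. q.e.d.

*Proof of theorem 1:* Take $s_j$ as in lemma 7 and put $\tau_j=\log(1/s_j)$. Let $\theta_p$ vanish on $[0,\tau_1]$, take the value $\log(D(s_j)/D(s_1))$ at $\tau_j$ for $j\ge1$, and be linear in between. The gaps $\tau_{j+1}-\tau_j$ lie between $\log(3/2)$ and $\log(8/3)$. By lemmas 6 and 7,
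$$\int\theta_p'^2\lesssim\sum_{j\ge1}\big(\alpha(s_j)+\alpha(s_{j+1})\big)\lesssim1.$$
Since $r_0$ is fixed, $D(s_1)\approx I(a,r_0)/r_0\approx1$. So (4) and (6) give
$$I(p,r)\approx r\,e^{\theta_p(\log(1/r))}\qquad(r\le r_0).$$
Lemma 4 transfers this to $\omega_\varphi$ and $\omega_\psi$.

For the converse take $\varphi=\gamma_{x_2+x_1}$ and $\psi=\gamma_{x_2-x_1}$. Every convex combination of these is some $\gamma_\ell$, so 3° holds. Let $e_1,e_2$ now be the coordinate vectors. Since $N(r)\le r/2$, $\varphi$ is negative at $-e_1$, $\psi$ is negative at $e_1$, and both are negative at $-e_2$. This gives 1° and 2°.

On the ball of radius $r$ both functions are at most $3r/W(r)$ in absolute value. At $re_2$ both are at least $r/W(r)$. q.e.d.

## 3. Applications

We return to Slater's notation. The functions $f_1,\dots,f_k,g_1,\dots,g_h$ are continuous on $\Omega$ and satisfy his interpolation hypothesis. We call the $-f_i$ and the $g_j$ the *members* of the system.

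For concave constraints with a strictly feasible point, the distance to the feasible set is locally at most a constant times the violation of the constraints (Robinson [1]). The next theorem gives the corresponding bound in Slater's class, under transversality.

**Theorem 2.** Let $K=\{x:\text{all }f_i(x)\ge0\}$ and $V(x)=\max_i(-f_i(x))$, and suppose $V(x^0)<0$ for some $x^0$. Let $a\in K$. Suppose that whenever $f_i(a)=0$, the function $-f_i$ is transversal at $a$ to some other member.

*Assertion:* There is $C$ such that, for $x\notin K$ near $a$,
$$\operatorname{dist}(x,K)\le V(x)\exp\Big(C\big(\log(1/V(x))\big)^{1/2}\Big).$$
For each $n\ge2$ the statement becomes false if the exponent $1/2$ is lowered.

*Proof:* Put $e=x^0-a$. Let $\varphi=-f_i$ vanish at $a$, and let $e_1$ and $I$ be defined as in section 2 for $\varphi$ and its partner. By lemma 2, near $a$ the function $\varphi$ is non-increasing in the direction $e+\eta e_1$, for some small $\eta>0$. By lemma 4 and (1), for $x$ near $a$ and small $r$,
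$$\varphi(x+re)\le\varphi(x-\eta re_1)=\varphi(x)-I(x-\eta re_1,\eta r)\le\varphi(x)-r\exp\big(-C_1\sqrt{\log(1/r)}\big).$$
One constant $C_1$ serves for all such $i$.

Write $V=V(x)$ and take $r=V\exp(C_1\sqrt{\log(1/V)})$. Since $r\ge V$, the amount subtracted is at least $V$, so $\varphi(x+re)\le0$. The constraints which are positive at $a$ remain so by continuity. Hence $x+re\in K$, which proves the bound.

For the last statement let $0<\sigma<1/2$. Take $f_1=-\varphi$ and $f_2=-\psi$, where $\varphi,\psi$ is the pair constructed in theorem 1 for $\theta(\tau)=-(1+\tau)^\sigma$. Then $0\in K\subset\{x_2\le0\}$. At $x=re_2$ the distance to $K$ is $r$, while
$$V(x)\approx r\exp\big(-(\log(1/r))^\sigma\big).$$
So the bound fails with any exponent below $\sigma$. q.e.d.

*Definition:* Following Slater, $a$ is a *minimal point* of $g_1,\dots,g_h$ over $\Omega$ if at no point are all the $g_j$ smaller than at $a$. It is *essential* if it ceases to be minimal when any one function is deleted.

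We say that $g$ has the unit vector $\nu$ as *normal* at $a$ if $\nu\cdot e<0$ implies $g(a+te)<g(a)$ for all small $t>0$. This concerns only the shape of a level set, and says nothing about rates.

With two functions, an essential minimal point imposes no modulus of continuity, even when normals exist. The pair $u(x_1),-u(x_1)$ shows this. With three or more, the rates are determined exactly.

**Theorem 3.** Let $h\ge3$, and let $a$ be an essential minimal point of $g_1,\dots,g_h$ over $\Omega$ at which each $g_j$ has a normal.

*Assertion:* Every $g_j$ satisfies (1) near $a$, and there is a single admissible $\theta$ with
$$\omega_{g_j}(a,r)\approx r\,e^{\theta(\log(1/r))}$$
for all $j$ and all small $r$. If $3\le h\le n+1$, every admissible $\theta$ occurs in this way.

*Proof:* Let $\nu_j$ be the normals. If $g_j(y)<g_j(a)$, then $\nu_j\cdot(y-a)<0$. For otherwise, after moving $y$ slightly, the product would be positive, and $a$ would lie between two points at which $g_j$ is smaller.

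We show that any two of the functions, say $g_1$ and $g_2$, are transversal at $a$. Deleting $g_3$ destroys minimality, which gives 2°.

Deleting $g_1$ gives a point $y$ with $\nu_j\cdot(y-a)<0$ for all $j\ge2$. If $\nu_1=\nu_2$, all the functions would be smaller at $a+t(y-a)$ for small $t>0$, contrary to minimality. So $e=\nu_1-\nu_2$ is not zero, and $\nu_1\cdot e>0>\nu_2\cdot e$. This gives 1°. Theorem 1 now applies to every pair, and proves the first statement.

For the second, choose linear forms $\ell_1,\dots,\ell_h$ of norm at most 2, with sum zero and with any $h-1$ of them independent. Put $g_j=\gamma_{\ell_j}$ as in lemma 8. These functions satisfy Slater's hypothesis.

Since $N(r)=o(r)$, each $g_j$ has oscillation $\approx r/W(r)$ about the origin, and has there the same normal as $\ell_j$. Their sum $hN/W$ is non-negative, so the origin is minimal. Any $h-1$ of the forms are negative in a common direction, so it is essential. q.e.d.
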